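\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue}
\usepackage[capitalise]{cleveref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\e}{\varepsilon}
\newcommand{\bbe}{\mathbb{E}}
\newcommand{\bbp}{\mathbb{P}}
\newcommand{\bbq}{\mathbb{Q}}
\newcommand{\bbf}{\mathbb{F}}
\newcommand{\VB}{V^{\mathrm{B}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}

\title{\bf Bayes-Adaptive Stochastic Optimal Control with\\ Side Information in Quasi-Polynomial Time}
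\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In stochastic optimal control with exogenous randomness, Markovian side
information and an unknown parameter, the Bayes-optimal policy carries the
posterior in its state. This problem is commonly regarded as intractable, and
it is avoided by freezing the posterior in the Bellman equation. We prove that
for finite models the Bayes-adaptive problem itself can be solved to accuracy
$\e$ in time $\exp((\e^{-1}\log n)^{O(1)})$, where $n$ bounds the size of the
model and the effective horizon. The numbers of states, controls, contexts,
outcomes and parameter values are all unrestricted, and no identifiability,
mixing or convexity is assumed. The proof shows that past data can be replaced
repeatedly by synthetic data from a small pool with little effect on the
optimal value. Under the randomized exponential time hypothesis,
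quasi-polynomial time is necessary already for $\e=1/4$.
\end{abstract}

\section{Introduction}

Many control problems are driven by randomness that the decision maker observes
but cannot influence, such as demand, prices or arrivals. Its distribution
usually depends on side information and is not known. Once a prior is placed on
the unknown parameter, the optimal policy is known in principle: append the
posterior to the state and apply dynamic programming
\cite{BK59,Scarf59,Rieder75,Duff02}. With $M$ parameter values, this adds $M-1$
continuous state variables. Shapiro, Zhou, Lin and Wang \cite{SZLW} point to the
resulting curse of dimensionality, and propose to freeze the posterior in the
Bellman equation and to re-solve as data arrive. Milz, Shapiro and Zhou
\cite{MSZ} develop this scheme for Markovian side information. They study its
consistency and asymptotic normality as the historical sample grows, and
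explicitly leave the adaptive problem aside (see their Remark~2). When data are
scarce, however, freezing the posterior can cost almost the whole range of the
objective (\Cref{ex:frozen}). It is therefore important to know whether the
adaptive problem really is intractable.

The standard general methods take exponential time. A grid on the posterior has
size exponential in $M$. Dynamic programming on sufficient counts is exponential
in the number of context--outcome pairs. Scenario trees and sparse sampling
\cite{KMN02} are exponential in the horizon. For partially observed Markov
decision processes, computing or approximating the optimal value is PSPACE-hard
\cite{PT87,LGM01}, and exact computation remains PSPACE-hard when the hidden
variable is a fixed model index \cite{SKD21}. In those constructions the controls
affect the hidden variables or the information revealed about them. Positive
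results require further structure. Quasi-polynomial planning is possible under
the observability condition of Golowich, Moitra and Rohatgi \cite{GMR22}, which
is the closest result to ours, and under a decodability condition \cite{DJS26}.
Other approaches assume that learning stops after a known number of periods
\cite{AS22}, or rely on forgetting of the remote past \cite{LK26}. For general
exogenous processes, an approximation scheme is known in the special case of
optimal stopping \cite{GC18}.

In this paper, we show that exogeneity, the structural assumption of
\cite{SZLW,MSZ}, is by itself enough for a quasi-polynomial approximation scheme.
Compared to \cite{GMR22}, we assume nothing about how informative the
observations are. Observability would require the $M$ one-period distributions to
be quantitatively linearly independent, and it makes a short window of recent
observations nearly sufficient. In our setting $M$ may far exceed the number of
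outcomes, and evidence may accumulate slowly over the entire horizon. We neither
truncate the history nor cover the set of posteriors. Instead we replace blocks
of past data by synthetic blocks, whose posteriors need not be close to the true
one, and prove that the optimal value barely changes.

The contributions are as follows.
\begin{itemize}
\item We give a randomized algorithm that approximates the Bayes-adaptive optimal
value within $\e$, and executes an $\e$-optimal policy, in time
$\exp((\e^{-1}\log n)^{O(1)})$ (\Cref{thm:main}). It applies to every finite
model, including models with unknown context transitions. To our knowledge, no
subexponential algorithm was known for this problem.
\item For an arbitrary prior that can be sampled, the exponent is polynomial in
the mutual information between the parameter and the data (\Cref{cor:general}).
\item We show that the form of the bound is unavoidable (\Cref{thm:lower}). Under
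the randomized exponential time hypothesis there is no polynomial-time algorithm
for $\e=1/4$, and attaining accuracy $1/n$ is NP-hard.
\end{itemize}
These are complexity results. The exponent that we obtain is large and does not
match the one in the lower bound, and we make no claim of practical efficiency.

The proofs borrow several known tools: Marton's coupling \cite{Marton86}, the
pinning argument of \cite{Montanari08,RT12}, forward--backward martingale
decompositions \cite{LZ88,NPSS06}, rejection sampling with shared randomness
\cite{HJMR10}, and dynamic programming on random grids \cite{Rust97}. The idea
that conditioning on little information can produce concentration on a product
space is inspired by Austin \cite{Austin18}. The lower bounds use the interactive
proofs of \cite{LFKN92,GKR15}, in the spirit of Shamir's space-bounded verifiers
\cite{Shamir92} and of \cite{CFLS97}.

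\section{Problem Statement}

Let the state space $\X$, the control set $\U$, the outcome set $\Xi$, the context
set $\HH$ and the parameter set $\Theta$ be finite. Put $M\coloneqq|\Theta|$ and
$\Y\coloneqq\Xi\times\HH$. The initial state $x_1$ and context $\eta_1$ are given.
A parameter $\theta$ is drawn once from a prior $p$ and is not observed. The prior
may itself be a posterior computed from historical data. In period $t$ the
decision maker chooses $u_t\in\U$ and then observes $y_t=(\xi_t,\eta_{t+1})\in\Y$.
The cost $c(x_t,u_t,\xi_t)\in[0,1]$ is incurred, and the state becomes
$x_{t+1}=F(x_t,u_t,\xi_t)$.

The randomness is \emph{exogenous}: given $\theta$, the past and $u_t$, the
observation $y_t$ has law $g(\cdot|\eta_t,\theta)$. The finite version of the
model in \cite{MSZ} is the case
\begin{equation}\label{eq:msz}
g\big((\xi,\eta')|\eta,\theta\big)=f(\xi|\eta,\theta)\,\varpi_{\eta,\eta'},
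\end{equation}
where $\varpi$ is a known transition matrix. Our algorithm allows any $g$. Our
lower bounds hold under \eqref{eq:msz}.

\paragraph{The Bayes-adaptive problem.}
A policy $\pi$ chooses $u_t$ as a function of $y_1,\ldots,y_{t-1}$ and of
independent private randomness. Its normalized Bayes cost and the optimal value
are
\begin{equation}\label{eq:bayes}
\mathcal{C}(\pi)\coloneqq(1-\gamma)\,\bbe_{\theta\sim p}\,\bbe^\pi_\theta
\Big[\sum_{t=1}^\infty\gamma^{t-1}c(x_t,u_t,\xi_t)\Big],
\qquad
\VB\coloneqq\inf_\pi\mathcal{C}(\pi),
\end{equation}
where $\gamma\in(0,1)$. For a finite string $w$ of observations, let $\eta(w)$ be
its last context, with $\eta(\emptyset)=\eta_1$. Let $b(\cdot|w)$ be the posterior
of $\theta$ given $w$, and let
\[
\bar g(y|w)\coloneqq\sum_{\theta\in\Theta}b(\theta|w)\,g(y|\eta(w),\theta).
\]
We call the marginal law of $(y_1,\ldots,y_t)$ the \emph{predictive law}. The
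Bayesian Bellman equation of \cite{MSZ} plans as if the current posterior remained
in force forever. Problem \eqref{eq:bayes} accounts for all later updates, and the
difference can be large.

\begin{example}\label{ex:frozen}
Let $\Theta=\Xi=\{1,\ldots,M\}$ with $M\ge3$, let $p$ be uniform, and let
$\xi_t=\theta$ for all $t$. While a business is open, the decision maker may guess
$\xi_t$ and pay $1$ for a wrong guess. Alternatively, the business may be closed
for good, which costs $1-2/M$ in this and every later period. Under the frozen
posterior every guess costs $1-1/M$ on average. The estimate-then-control scheme
therefore closes at once and has Bayes cost $1-2/M$. Staying open for one period
reveals $\theta$, so $\VB\le1-\gamma$.
\end{example}

\paragraph{Size of an instance.}
The input consists of $\gamma$, $x_1$, $\eta_1$ and tables of $c$, $F$, $g$ and $p$
with rational entries. We denote by $n\ge3$ the bit length of the input plus the
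effective horizon $\lceil(1-\gamma)^{-1}\rceil$. In particular, each of the five
sets has at most $n$ elements. Time is measured in bit operations. Our algorithms
use uniform random numbers only to compare them with rationals of bounded length,
so these numbers can be truncated with negligible probability of changing any
comparison.

\section{Approximation of the Bayes-adaptive problem}

We first state the main result. We then construct a resampling operation on
blocks of data, show that it nearly preserves the optimal value, and solve the
resulting Bellman equation.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for every instance and every
$\e\in(0,1/2]$, the following tasks can be carried out by randomized algorithms in
worst-case time $\exp((\e^{-1}\log n)^C)$.
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item Compute a number $\widehat V$ with $\bbe|\widehat V-\VB|\le\e$.
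\item Choose the controls online, so that the resulting policy $\pi$ satisfies
$\mathcal{C}(\pi)\le\VB+\e$.
\end{enumerate}
\end{theorem}

The idea is as follows. The past affects the future only through the state, the
context and the posterior. Whenever a dyadic block of periods ends, we compute a
short random summary of its data and redraw the block, piece by piece, given the
summary. With common random numbers, all histories are then mapped into a small
pool of synthetic histories, on which dynamic programming is affordable. Redrawing
may change the posterior substantially. However, the state holds at most
$\log|\X|$ nats about the block. We show that the \emph{same joint law} of state
and block is therefore obtained by redrawing only a small fraction of the pieces,
and that this hardly moves the posterior. Finally, the errors from disjoint blocks
add in squares, so their total is controlled by the total information $\log M$.

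\paragraph{Notation and terminology.}
Logarithms are natural unless indicated. We write $H$, $I$, $\KL$ and $\TV$ for
entropy, mutual information, relative entropy and total variation distance, and
$\|\cdot\|$ for the Euclidean norm. For probability vectors $\rho,\rho'$ we use
\begin{equation}\label{eq:pinsker}
\big\|\sqrt\rho-\sqrt{\rho'}\big\|^2\le\KL(\rho\|\rho')
\quad\text{and}\quad
2\,\TV(\rho,\rho')^2\le\KL(\rho\|\rho').
\end{equation}

We may assume that $1/\e$ is an integer and that $p>0$. Let
$\Lambda\coloneqq\lceil\log(n/\e)\rceil$, let $T$ be the least power of two with
$T\ge n\Lambda$, and let $\ell\coloneqq1+\log_2T=O(\Lambda)$. Then $\gamma^T\le\e$.
We discard the periods after $T$ and write $c_t\coloneqq(1-\gamma)\gamma^{t-1}c$,
so the total cost lies in $[0,1]$. We also replace $g$ by its mixture with the
uniform law on $\Y$, the latter having weight $\e/T$. These two changes alter the
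cost of every policy by at most $2\e$. Thus from now on $g>0$, and $\VB_T$ denotes
the optimal value of the modified problem. It suffices to prove \Cref{thm:main}
for this problem with errors $O(\e)$.

A \emph{dyadic interval} is a set $\{i2^m+1,\ldots,(i+1)2^m\}\subset\{1,\ldots,T\}$
with integers $i,m\ge0$. There are fewer than $2T$ of them, with $\ell$ different
lengths. We fix the integers
\begin{equation}\label{eq:parameters}
L\coloneqq\Lambda\Big(\frac{900\,\ell^2(\ell\Lambda+1)}{\e^2}\Big)^2,\quad
G\coloneqq2MTL^2,\quad
B\coloneqq L\lceil\log(4MG+1)\rceil,\quad
s\coloneqq4L^2(B+\Lambda).
\end{equation}
Note that $L$, $B$ and $s$ are at most $(\Lambda/\e)^{O(1)}$, and that
$\log M\le\Lambda$ and $\log(2|\X|)\le\Lambda$. We call a quantity
\emph{quasi-polynomial} if it is at most $\exp((\Lambda/\e)^{O(1)})$. This is the
same as a bound of the form in \Cref{thm:main}.

\subsection{Refreshing a block of data}\label{sec:refresh}

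Fix a dyadic interval $J$ with $|J|\ge2$ and a prefix $v\in\Y^{\min J-1}$. In this
subsection, $(\theta,W)$ has the conditional law of $(\theta,(y_t)_{t\in J})$ given
that the earlier observations equal $v$. Put
\[
\delta_J(v)\coloneqq I(\theta;W),\qquad
\varphi(w)\coloneqq\sqrt{b(\cdot|vw)}\in\mathbb{R}^\Theta,\quad w\in\Y^J .
\]
For a dyadic interval $A\subset J$, let $w_{-A}$ denote the entries of $w$ outside
$A$. Let $w_{\setminus A}$ consist of $w_{-A}$ and the context in the last entry
of $A$. Let $\varphi_A(w)$ be the square root of the conditional law of $\theta$
given $W_{\setminus A}=w_{\setminus A}$. This law is computed from Bayes' rule,
with the likelihood of the entries in $A$ replaced by an $|A|$-step transition
probability of the context chain.

The vector $\varphi-\varphi_A$ measures the influence of $A$ on the posterior. Let
$e_A(w)$ be an approximation of $\varphi(w)-\varphi_A(w)$, computed by a fixed
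polynomial-time routine, whose coordinates are multiples of $1/G$ and have error
at most $1/G$. Then
\begin{equation}\label{eq:rounding}
\|e_A(w)-\varphi(w)+\varphi_A(w)\|\le\frac{1}{2TL^2}
\quad\text{and}\quad\|e_A(w)\|\le2 .
\end{equation}
Summing over all dyadic $A\subset J$, define
\[
D(w)\coloneqq\sum_A\|e_A(w)\|^2\le8T,\qquad
\lambda(w)\coloneqq\frac{1+\lfloor TD(w)\rfloor}{TL}.
\]

\begin{lemma}\label{lem:influence}
We have $\bbe[\lambda(W)]\le 2\,(\ell\,\delta_J(v)+1/T)/L$.
\end{lemma}

\begin{proof}
Partition $J$ into dyadic intervals of one length, and let $E$ be the list of
their last contexts. Given $(\theta,E)$, the pieces $W_A$ are independent. Writing
$W_{<A}$ for the pieces preceding $A$, we obtain from \eqref{eq:pinsker}
\begin{align*}
\bbe\|\varphi(W)-\varphi_A(W)\|^2
&\le I(\theta;W_A|E,W_{-A})=H(W_A|E,W_{-A})-H(W_A|E,\theta)\\
&\le H(W_A|E,W_{<A})-H(W_A|E,\theta,W_{<A})=I(\theta;W_A|E,W_{<A}).
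\end{align*}
The sum over the partition is at most $I(\theta;W|E)\le\delta_J(v)$. There are at
most $\ell$ lengths, so \eqref{eq:rounding} gives
$\bbe[D(W)]\le2\ell\delta_J(v)+1/T$. Finally, $\lambda\le(D+1/T)/L$.
\end{proof}

\paragraph{The summary.}
Call $A$ \emph{heavy} if $\|e_A(w)\|^2>\lambda(w)$ and \emph{light} otherwise.
Since $\lambda>D/L$, fewer than $L$ intervals are heavy. Start with the partition
$\{J\}$ and halve heavy parts for as long as possible. This yields at most $L$
parts, namely light intervals $A_1,\ldots,A_k$, listed from left to right, and
heavy singletons. The \emph{frame} $\Phi(w)$ consists of $\lambda(w)$, this
partition with its light parts marked, the context $\eta(v)$, the last context of
every part, and the entries of $w$ at the heavy singletons. We write
$e_j\coloneqq e_{A_j}$.

A \emph{probe} of $w$ is a random list with $k$ independent components. For each
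$\vartheta\in\Theta$, the $j$th component equals
\[
\big(\vartheta,\,e_j(w)(\vartheta)\big)
\quad\text{with probability}\quad e_j(w)(\vartheta)^2/\lambda(w).
\]
It is blank with the remaining probability, which is nonnegative because $A_j$ is
light. Given the frame, a probe has at most $(4MG+1)^L\le\exp(B)$ possible values.

Given $W=w$, draw independently a parameter $\tilde\theta\sim b(\cdot|vw)$, an
integer $K$ uniform on $\{0,s,2s,\ldots,(s-1)s\}$, and probes
$\Upsilon_1,\Upsilon_2,\ldots$ of $w$. The \emph{summary} is
\[
S\coloneqq\big(\tilde\theta,\Phi(W),K,\Upsilon_1,\ldots,\Upsilon_K\big).
\]
All summaries, for all $J$ and $v$, lie in a set $\cS$ with
$\log|\cS|=O(L\Lambda+s^2B)$. Hence $|\cS|$ is quasi-polynomial. For $j\le k$ let
$R_j\coloneqq(S,W_{-A_j})$, and let $\mu_j=\mu_j(\cdot|R_j)$ be the conditional law
of $W$ given $R_j$.

The purpose of the probes is that no short message can shift the conditional mean
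of $e_j$ much further.

\begin{lemma}\label{lem:pinning}
Condition on the value of the frame, and let $j\le k$. For every random variable
$z$ with at most $2|\X|$ values, jointly distributed with $(S,W)$ in any way,
\[
\bbe\big\|\bbe[e_j(W)|R_j,z]-\bbe[e_j(W)|R_j]\big\|^2\le\lambda/L^2 .
\]
\end{lemma}

The proof is given in \Cref{app:pinning}.

\paragraph{Plain and lazy refreshes.}
The \emph{plain refresh} starts from $W^0=W$ and draws $S$. For $j=1,\ldots,k$ it
then performs the \emph{Gibbs step} $W^j\sim\mu_j(\cdot|S,W^{j-1}_{-A_j})$, and it
returns $W^k$. Each step preserves the conditional law of $W$ given $S$.
Consequently the output has the law of $W$, and all $W^j$ have the same frame. In
particular, the last context is unchanged. When discussing step $j$, we write
$R_j$ for $(S,W^{j-1}_{-A_j})=(S,W^j_{-A_j})$.

Now let $x$ be an $\X$-valued random variable with any given joint law with $W$.
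Run the plain refresh independently of $x$ given $W$, and let
$\nu_j=\nu_j(\cdot|x,R_j)$ be the resulting conditional law of $W^{j-1}$ given
$(x,R_j)$. The \emph{lazy refresh} for this joint law draws $S$ as before, but
replaces step $j$ by a maximal coupling. With probability
$\min\{1,\mu_j(W^{j-1})/\nu_j(W^{j-1})\}$ it sets $W^j=W^{j-1}$ and $\chi_j=0$.
Otherwise it sets $\chi_j=1$ and draws $W^j$ from the law proportional to
$[\mu_j-\nu_j]_+$.

\begin{proposition}\label{prop:lazy}
Given the frame, the law of $(x,S,W^j)$ is the same for the lazy and the plain
refresh, for every $j\le k$. Moreover, the lazy refresh satisfies
\begin{equation}\label{eq:lazy}
\bbe\|\varphi(W^k)-\varphi(W^0)\|^2\le98\,(\Lambda/L)^{1/2}\,\big(\ell\,\delta_J(v)+1/T\big).
\end{equation}
\end{proposition}

\begin{proof}
Condition on the frame. Both versions of step $j$ leave $(x,R_j)$ unchanged and
turn the conditional law $\nu_j$ into $\mu_j$. The first assertion follows by
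induction on $j$.

We next bound the number of steps that are carried out. Since $W^j$ is independent
of $x$ given $R_j$,
\[
\bbe[\KL(\nu_j\|\mu_j)]=I(x;W^{j-1}|R_j)=I(x;S,W^{j-1})-I(x;S,W^j).
\]
These terms sum to at most $\log|\X|\le\Lambda$. Since
$\bbe[\chi_j]=\bbe[\TV(\nu_j,\mu_j)]$, the bound \eqref{eq:pinsker} and the
Cauchy--Schwarz inequality give
\begin{equation}\label{eq:jumps}
\sum_{j=1}^k\bbe[\chi_j]\le(L\Lambda)^{1/2}.
\end{equation}

Let $m_j\coloneqq\sum_w\mu_j(w|R_j)e_j(w)$, and define
\[
a_j\coloneqq\chi_j\big(e_j(W^j)-m_j\big),\qquad
a_j'\coloneqq\chi_j\big(e_j(W^{j-1})-m_j\big).
\]
Both vectors have squared norm at most $4\lambda\chi_j$. The function
$\varphi_{A_j}$ takes the same value at $W^{j-1}$ and $W^j$. Hence
\eqref{eq:rounding} yields
\begin{equation}\label{eq:telescope}
\Big\|\varphi(W^k)-\varphi(W^0)-\sum_ja_j+\sum_ja_j'\Big\|\le\frac1{TL}\le\lambda^{1/2}.
\end{equation}

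We treat the first sum forward in time. Let $\mathcal G_j$ be generated by $x$,
$S$, $W^0,\ldots,W^{j-1}$ and $\chi_1,\ldots,\chi_j$. Then $a_1,\ldots,a_{j-1}$ are
$\mathcal G_j$-measurable. On $\{\chi_j=1\}$, the law of $W^j$ given $\mathcal G_j$
depends only on $(x,R_j)$. Thus
\[
\bbe[a_j|\mathcal G_j]=\chi_j\big(\bbe[e_j(W^j)|R_j,x,\chi_j]-m_j\big).
\]
The pair $(S,W^j)$ has the law of $(S,W)$. By \Cref{lem:pinning} with
$z=(x,\chi_j)$, the last expression has $L^2$ norm at most $\lambda^{1/2}/L$. The
vectors $a_j-\bbe[a_j|\mathcal G_j]$ are martingale differences, and so they are
orthogonal in $L^2$. Together with \eqref{eq:jumps} and $k\le L$, this gives
\begin{equation}\label{eq:forward}
\Big(\bbe\Big\|\sum_ja_j\Big\|^2\Big)^{1/2}\le\lambda^{1/2}\big(2(L\Lambda)^{1/4}+1\big).
\end{equation}

We treat the second sum backward in time. Let $\mathcal G_j'$ be generated by $x$,
$S$, $W^j,\ldots,W^k$ and $\chi_j,\ldots,\chi_k$. These $\sigma$-algebras decrease
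in $j$, and $a_{j+1}',\ldots,a_k'$ are $\mathcal G_j'$-measurable. Given
$(x,S,W^j)$, the later steps are independent of $(W^{j-1},\chi_j)$. Given
$(x,R_j)$ and $\chi_j=1$, the blocks $W^{j-1}$ and $W^j$ are independent. Therefore
\[
\bbe[a_j'|\mathcal G_j']=\chi_j\big(\bbe[e_j(W^{j-1})|R_j,x,\chi_j]-m_j\big).
\]
Applying \Cref{lem:pinning} to $(S,W^{j-1})$, we obtain \eqref{eq:forward} for
$\sum_ja_j'$ as well.

By \eqref{eq:telescope}, the conditional expectation of
$\|\varphi(W^k)-\varphi(W^0)\|^2$ given the frame is at most
$\lambda(4(L\Lambda)^{1/4}+3)^2\le49\lambda(L\Lambda)^{1/2}$. Averaging over the
frame and using \Cref{lem:influence} proves \eqref{eq:lazy}.
\end{proof}

\subsection{Stability of the optimal value}\label{sec:stability}

We now let the decision maker keep a \emph{record} $w$, which is a string of
observations that is initially empty. In period $t$ there is first an
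\emph{observation stage}, in which $u_t$ is chosen and $y_t$ is appended to the
record. It is followed by a \emph{refresh stage} for every dyadic $J$ with
$|J|\ge2$ and $\max J=t$, in order of increasing length. That stage refreshes the
entries of the record in $J$, with the preceding entries as the prefix. It leaves
the state unchanged. We number the stages $i=1,\ldots,2T-1$.

The \emph{refreshed Bellman equation} is defined by $\widetilde V_{2T}=0$ and the
following recursion. If stage $i$ is the observation stage of period $t$, then
$\widetilde V_i(x,w)=\min_{u\in\U}\widetilde Q_i(x,w,u)$, where
\begin{equation}\label{eq:bell-obs}
\widetilde Q_i(x,w,u)\coloneqq\sum_{y=(\xi,\eta')}\bar g(y|w)
\Big[c_t(x,u,\xi)+\widetilde V_{i+1}\big(F(x,u,\xi),wy\big)\Big].
\end{equation}
If stage $i$ is a refresh stage, and $w'$ is the random record that the
\emph{plain} refresh produces from $w$, then
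\begin{equation}\label{eq:bell-ref}
\widetilde V_i(x,w)=\bbe\big[\widetilde V_{i+1}(x,w')\big].
\end{equation}
All these functions take values in $[0,1]$. Put
$\widetilde V\coloneqq\widetilde V_1(x_1,\emptyset)$.

\begin{proposition}\label{prop:value}
We have $|\widetilde V-\VB_T|\le\e$.
\end{proposition}

We prove this by comparing two laws. A \emph{history} $o$ lists all controls,
observations and variables $S,W^j,\chi_j$ generated so far. A \emph{rule} gives the
law of $u_t$ as a function of the history. For a given rule, we construct a law
$\bbq$ on histories stage by stage. At an observation stage with record $w$, the
control follows the rule and $y_t\sim\bar g(\cdot|w)$. At the refresh stage of $J$,
we apply the \emph{lazy} refresh for the conditional joint law of the current state
and the block on $J$, given the history at the start of period $\min J$. We call
the latter the history at the start of $J$.

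This construction is well defined because of the following property.
\begin{enumerate}[label=(P)]
\item Given the history at the start of $J$, with record $v$, the block on $J$ has
the predictive law conditional on $v$, both immediately before and immediately
after the refresh of $J$.
\end{enumerate}
For a singleton, which is not refreshed, (P) holds by definition. If it holds for
the two halves of $J$, then it holds before the refresh of $J$, and
\Cref{prop:lazy} gives it afterwards. It follows by induction over the stages that
under $\bbq$ the record always has the predictive law.

The second law $\bbp$ draws $\theta\sim p$ once and draws
$y_t\sim g(\cdot|\eta_t,\theta)$. It uses the same conditional distributions as
$\bbq$ for controls and refreshes. Since $g>0$, the two laws charge the same
histories. The refreshes do not involve $\theta$. Thus under $\bbp$ they are private
computations of the decision maker, and the rule together with the refreshes is a
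policy for the original problem.

\begin{lemma}\label{lem:tv}
For every rule, the laws of the complete history under $\bbp$ and $\bbq$ have total
variation distance at most $\e$.
\end{lemma}

\begin{proof}
Let $Z=Z(\theta,o)$ be the product, over the refreshes completed in $o$, of
$b(\theta|w^+)/b(\theta|w^-)$, where $w^-$ and $w^+$ are the records before and
after the refresh. If $w$ is the current record of $o$, then
\begin{equation}\label{eq:density}
\bbp(\theta,o)\,Z(\theta,o)=\bbq(o)\,b(\theta|w).
\end{equation}
Indeed, this holds initially and is clearly preserved by refreshes. It is preserved
by observation stages because $\eta(w)$ is the actual current context and
$\bar g(y|w)b(\theta|wy)=b(\theta|w)g(y|\eta(w),\theta)$.

Let $Z_J^0$, $Z_J^-$ and $Z_J^+$ be the values of $Z$ at the start of $J$,
immediately before its refresh, and immediately after it. For a singleton all
three are equal. By \eqref{eq:density} and (P), both $Z_J^-$ and $Z_J^+$ have
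conditional $\bbp$-expectation $Z_J^0$, given $\theta$ and the history at the start
of $J$. Moreover, \eqref{eq:density} gives
\[
\kappa_J\coloneqq\bbe_\bbp\Big[\Big(\sqrt{Z_J^+}-\sqrt{Z_J^-}\Big)^2\Big]
=\bbe_\bbq\Big\|\sqrt{b(\cdot|w^+)}-\sqrt{b(\cdot|w^-)}\Big\|^2 .
\]
Under $\bbq$ the prefix $v$ of $J$ has the predictive law. By the chain rule, the
sum of $\bbe_\bbq[\delta_J(v)]$ over the intervals of one length equals
$I(\theta;y_1,\ldots,y_T)\le\log M\le\Lambda$. Hence \eqref{eq:lazy} and
\eqref{eq:parameters} imply, for every $m\ge1$,
\begin{equation}\label{eq:level}
\sum_{|J|=2^m}\kappa_J\le98\,(\Lambda/L)^{1/2}(\ell\Lambda+1)\le\frac{\e^2}{9\ell^2}.
\end{equation}

It remains to combine the different lengths. For $z,z_0\ge0$ define
\[
\psi(z)\coloneqq\frac1{1+z},\qquad
\Gamma(z,z_0)\coloneqq\frac{\sqrt{1+z}}{1+z_0}-\frac1{\sqrt{1+z}}
=\frac{z-z_0}{(1+z_0)\sqrt{1+z}} .
\]
Direct calculation shows that
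$\Gamma(z,z_0)^2=\psi(z)-\psi(z_0)-\psi'(z_0)(z-z_0)$, and that $\Gamma$ is
$2$-Lipschitz as a function of $\sqrt z$. By the conditional expectations above,
\[
\bbe_\bbp\big[\Gamma(Z_J^\pm,Z_J^0)^2\big]=\bbe_\bbp[\psi(Z_J^\pm)]-\bbe_\bbp[\psi(Z_J^0)].
\]
Denote this quantity with the plus sign by $\Delta_J$. If $J_1$ and $J_2$ are the
left and right halves of $J$, then $Z_J^0=Z_{J_1}^0$, $Z_{J_1}^+=Z_{J_2}^0$ and
$Z_{J_2}^+=Z_J^-$. The quantity with the minus sign is therefore
$\Delta_{J_1}+\Delta_{J_2}$, and the Lipschitz property gives
\[
\Delta_J^{1/2}\le(\Delta_{J_1}+\Delta_{J_2})^{1/2}+2\kappa_J^{1/2}.
\]
By Minkowski's inequality and \eqref{eq:level},
\[
\Big(\sum_{|J|=2^m}\Delta_J\Big)^{1/2}\le\Big(\sum_{|J|=2^{m-1}}\Delta_J\Big)^{1/2}+\frac{2\e}{3\ell}.
\]
Since $\Delta_J=0$ for singletons, $\Delta_{\{1,\ldots,T\}}^{1/2}\le2\e/3$. The
final value of $Z$ satisfies $\bbe_\bbp[Z]=1$ and
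$|Z-1|=2|\Gamma(Z,1)|\sqrt{1+Z}$. By \eqref{eq:density} and the Cauchy--Schwarz
inequality, the total variation distance is at most
$\frac12\bbe_\bbp|Z-1|\le\sqrt2\cdot2\e/3\le\e$.
\end{proof}

\begin{proof}[Proof of \Cref{prop:value}]
Fix a rule. By \Cref{prop:lazy}, a lazy refresh produces the same joint law of
state and record as a plain one. By \eqref{eq:bell-ref}, the $\bbq$-expectation of
the refreshed value function, evaluated at the current state and record, is thus
unchanged across a refresh stage. Telescoping and using \eqref{eq:bell-obs}, we get
\begin{equation}\label{eq:advantage}
\bbe_\bbq\Big[\sum_{t=1}^Tc_t(x_t,u_t,\xi_t)\Big]
=\widetilde V+\sum_{t=1}^T\bbe_\bbq\Big[\widetilde Q_{i(t)}(x_t,w_t,u_t)-\widetilde V_{i(t)}(x_t,w_t)\Big].
\end{equation}
Here $i(t)$ is the observation stage of period $t$, and $w_t$ is the record at its
start. Each term in the last sum is nonnegative. By \Cref{lem:tv}, the left-hand
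side is within $\e$ of the expected cost under $\bbp$.

First take as the rule an optimal deterministic policy of the $T$-period problem,
applied to the actual observations. Its cost under $\bbp$ is $\VB_T$, so
$\widetilde V\le\VB_T+\e$. Next take a rule that minimizes \eqref{eq:bell-obs}. Then
the last sum in \eqref{eq:advantage} vanishes, so $\VB_T\le\widetilde V+\e$.
\end{proof}

\subsection{Solving the refreshed Bellman equation}\label{sec:solve}

We implement the Gibbs steps by rejection sampling. For a summary $S$ and a block
$w$, let $\sigma(S|w)$ be zero if $\Phi(w)$ differs from the frame in $S$.
Otherwise, let it be the probability that $K$ independent probes of $w$ equal those
listed in $S$. In step $j$, propose new entries on $A_j$ by simulating
$g(\cdot|\cdot,\tilde\theta)$ from the context preceding $A_j$, which is part of
the frame. Accept the resulting block $w'$ with probability $\sigma(S|w')$, and
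repeat until acceptance. Drawing a summary and processing a proposal both take time
polynomial in $n/\e$.

We say that $(v,S,w)$ has the \emph{reference law} if $vw$ has the predictive law
and $S$ is a summary of the block $w$ with prefix $v$.

\begin{lemma}\label{lem:rejection}
The accepted block has law $\mu_j$. If the input of step $j$ has the reference law,
then the expected number of proposals, counted as zero when $j>k$, is at most
$|\cS|$.
\end{lemma}

\begin{proof}
Fix $v$ and a value of $S$. Since $(\tilde\theta,W)$ has the law of $(\theta,W)$,
the joint probability of $S$ and $w$ is
\[
s^{-1}\,b(\tilde\theta|v)\,P_1\,P_2\,P_3\,\sigma(S|w).
\]
Here $P_1$, $P_2$ and $P_3$ are the likelihoods under $\tilde\theta$ of the entries
before, in and after $A_j$. We may start $P_2$ and $P_3$ from the contexts recorded
in $S$, because $\sigma$ vanishes unless these agree with $w$. As a function of the
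entries in $A_j$, the expression is proportional to $P_2\,\sigma(S|w)$. This proves
the first assertion.

The acceptance probability $\alpha=\alpha(S,w_{-A_j})$ is the sum of
$P_2\,\sigma(S|w)$ over the entries in $A_j$. Hence $(S,w_{-A_j})$ has probability
at most $P_1P_3\alpha$. For each $S$, the sum of $P_1P_3$ over $w_{-A_j}$ is one. It
follows that the expectation of $1/\alpha$ is at most $|\cS|$.
\end{proof}

A \emph{tape} is a table of independent uniform random numbers. It has one section
for drawing the summary, and a separate section for each step $j$ and each proposal
number. Put
\[
\zeta\coloneqq\e/(6T^2),\qquad N\coloneqq|\X|/\zeta^2,\qquad N_0\coloneqq L|\cS|/\zeta .
\]
Draw $N$ independent tapes for each refresh stage, and use these same tapes for all
records. Define $\widehat V_i$ and $\widehat Q_i$ by the recursion
\eqref{eq:bell-obs}--\eqref{eq:bell-ref} with three changes. The expectation in
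\eqref{eq:bell-ref} becomes the average over the $N$ tapes. A tape contributes zero
to this average if some step needs more than $N_0$ proposals. Finally, each value
$\widehat V_i(x,w)$ is rounded down to a multiple of $\zeta$.

\begin{proposition}\label{prop:mesh}
For every stage $i$ and record $w$, the function $\widehat V_i(\cdot,w)$ can be
computed in quasi-polynomial time. If $w$ has the predictive law and is independent
of the tapes, then
\[
\bbe\Big[\max_{x\in\X}\big|\widehat V_i(x,w)-\widetilde V_i(x,w)\big|\Big]\le\e/T .
\]
At an observation stage, the same statements hold for $\widehat Q_i$ and
$\widetilde Q_i$, with the maximum taken over $x$ and $u$.
\end{proposition}

\begin{proof}
Fix $J$ and a tape. The output of a completed plain refresh consists of the heavy
singletons, which are listed in $S$, and of one accepted proposal on each light
part. The proposals are functions of the tape and $S$. The output is therefore
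determined by $S$ and the at most $L$ indices of the accepted proposals. So it has
at most $|\cS|N_0^L$ possible values, \emph{whatever the prefix and the input block
are}.

At each stage, the record is a concatenation of at most $\ell$ blocks, on dyadic
intervals determined by the stage. Each block is inherited from $w$, is a single
observation, or is the output of a refresh. Consequently, at most
\begin{equation}\label{eq:count}
\big(1+|\Y|+N|\cS|N_0^L\big)^{\ell}
\end{equation}
records are reachable from $w$ at each later stage. This number is
quasi-polynomial. We list the reachable records in a forward pass and evaluate the
recursion in a backward pass.

Denote the expected error at stage $i$ by $d_i$. At an observation stage,
$d_i\le d_{i+1}+\zeta$, and the expected error of $\widehat Q_i$ is at most
$d_{i+1}$. Consider a refresh stage. Run without the limit $N_0$, each tape produces
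a record that has the predictive law and is independent of the tapes of later
stages. Replacing $\widehat V_{i+1}$ by $\widetilde V_{i+1}$ at these records thus
contributes $d_{i+1}$. By \Cref{lem:rejection} and Markov's inequality, a given tape
exceeds the limit with probability at most $L|\cS|/N_0=\zeta$. The sampling error of
the average of $\widetilde V_{i+1}$, maximized over $x$, has expectation at most
$(|\X|/N)^{1/2}=\zeta$. With rounding, $d_i\le d_{i+1}+3\zeta$. Since $d_{2T}=0$, we
conclude that $d_i\le6T\zeta=\e/T$.
\end{proof}

The value computation uses only plain refreshes. A policy must carry out the lazy
ones, whose probabilities are not available in closed form. The next result, proved
in \Cref{app:policy}, shows that they can be simulated.

\begin{proposition}\label{prop:policy}
There is a policy for the $T$-period problem with expected cost at most
$\widetilde V+6\e$ whose total running time is quasi-polynomial.
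\end{proposition}

\begin{proof}[Proof of \Cref{thm:main}]
For (i), return $\widehat V_1(x_1,\emptyset)$ and apply
\Cref{prop:value,prop:mesh}. For (ii), apply \Cref{prop:value,prop:policy}, and use
a fixed control after period $T$. The errors are $O(\e)$, and rescaling $\e$
completes the proof.
\end{proof}

\begin{remark}
With the choices \eqref{eq:parameters}, the logarithm of \eqref{eq:count} is
$O(L^8\Lambda^4)=O(\Lambda^{76}\e^{-32})$. We have not optimized these exponents.
Discounting was used only to truncate the horizon, so the proof also covers
finite-horizon problems whose stage costs are nonnegative with maxima summing to at
most one.
\end{remark}

Parameter sets such as the compact subsets of Euclidean space considered in
\cite{MSZ} are handled by sampling from the prior.

\begin{corollary}\label{cor:general}
Let $\Theta$ be any measurable space. Suppose that we can draw $\theta\sim p$ and
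obtain the table $g(\cdot|\cdot,\theta)$. Let $n$ bound the length of one such
table, the length of the remaining input and the effective horizon, and define $T$
as above. If a bound $\bar I\ge I(\theta;y_1,\ldots,y_T)$ is given, then both tasks
in \Cref{thm:main} can be carried out with error $6\e$ in time
$\exp\big((\e^{-1}(\bar I+\log n))^{O(1)}\big)$.
\end{corollary}

\begin{proof}
We use the soft covering argument of \cite{Wyner75}. Put $a\coloneqq(\bar I+1)/\e$,
and replace $p$ by the empirical law of $M=\lceil\exp(a)/\e^2\rceil$ independent
draws. Let $r$ be the ratio of the probability of $(y_1,\ldots,y_T)$ under $\theta$
to its predictive probability. Under the joint law of parameter and data,
$\bbe[\log r]_+\le\bar I+1$, so $\log r>a$ with probability at most $\e$. Split $r$
at $\exp(a)$, and bound the contribution of the truncated part by its variance. The
expected total variation distance between the old and new predictive laws is then at
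most $\e+\frac12(\exp(a)/M)^{1/2}\le3\e/2$. Including the periods after $T$, the
largest change in the cost of a policy has expectation at most $5\e/2$. Now apply
\Cref{thm:main} to the sampled instance.
\end{proof}

\section{Lower bounds}

We show that neither $\log n$ nor $1/\e$ can be made to enter the running time
polynomially. The randomized exponential time hypothesis states that, for some
$a>0$, no bounded-error algorithm decides satisfiability of 3-CNF formulas with $k$
variables in time $O(2^{ak})$. The auxiliary notation of the previous section is not
used here.

\begin{theorem}\label{thm:lower}
The following statements hold for instances satisfying \eqref{eq:msz}.
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item Under the randomized exponential time hypothesis, no bounded-error algorithm
approximates $\VB$ within $1/4$ in time $\exp\big(o((\log n/\log\log n)^2)\big)$.
\item Approximating $\VB$ within $1/n$ is NP-hard under polynomial-time Turing
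reductions.
\end{enumerate}
\end{theorem}

In the reductions, the decision maker is the prover and the state is the verifier of
an interactive proof. The state is too small to store the verifier's random
challenges, but the unknown parameter allows it to test them later. We use two known
protocols over a prime field $\bbf_q$.

\paragraph{The sum-check protocol \cite{LFKN92}.}
Let $\Psi$ be a polynomial in $k$ variables of degree at most three in each, and put
$z_0=0$. In round $j=1,\ldots,k$ the prover names a univariate polynomial $P_j$ of
degree at most three. The verifier rejects unless $P_j(0)+P_j(1)=z_{j-1}$. It then
announces a uniform $r_j\in\bbf_q$ and sets $z_j=P_j(r_j)$. If $\Psi$ sums to zero
over $\{0,1\}^k$, some prover is never rejected and always achieves $z_k=\Psi(r)$.
Otherwise, every prover avoids rejection and achieves $z_k=\Psi(r)$ with probability
at most $3k/q$.

\paragraph{The GKR protocol \cite{GKR15}.}
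We use the form in \cite[Section~4.6]{Thaler22}. Let $\Psi$ be computed by a layered
arithmetic circuit of fan-in two, size $k^{O(1)}$ and depth $O(\log k)$. There is a
protocol for the claim $\Psi(r)=z$ whose transcript has $O(\log^2k)$ field elements.
The verifier runs in polynomial time, does not read $r$, and sends only independent
uniform field elements $\omega=(\omega_1,\ldots,\omega_m)$. It either rejects or
outputs a claim $\langle a(\omega),r\rangle=z'$, where $a(\omega)\in\bbf_q^k$ depends
only on $\omega$. If $\Psi(r)=z$, some prover always obtains a true output claim.
Otherwise, every prover obtains a true output claim with probability
$O(\log^2k)/q$.

\begin{proof}[Proof of \Cref{thm:lower}]
Consider formulas with $k$ variables, at most three literals per clause, and at most
three occurrences of each variable. Their satisfiability is NP-hard, by the usual
splitting of variables. By the sparsification lemma \cite{IPZ01}, it cannot be
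decided in time $2^{o(k)}$ under the hypothesis. We may assume that $k=d^2$ for an
integer $d$. Let
\[
\Psi(r)\coloneqq\prod_{\text{clauses}}\Big(1-\prod_{\text{literals }l\text{ of the clause}}(1-l(r))\Big),
\]
where $l(r)$ is $r_j$ or $1-r_j$. The sum of $\Psi$ over $\{0,1\}^k$ is the number of
satisfying assignments. If this number is positive, it has at most $k$ prime
divisors. It therefore suffices to decide whether the sum vanishes in $\bbf_q$ for
each of the first $k+1$ primes $q>C_0k$. These primes are $O(k\log k)$. We choose the
constant $C_0$ so that the two error probabilities above sum to at most $1/10$.

In both constructions the state and the context contain clocks. After a fixed number
$T_0$ of periods, with $k\le T_0=O(k)$, the state becomes one of two absorbing
states, \emph{accept} or \emph{reject}. Earlier rejections are remembered until then.
The cost is $1$ in the state \emph{reject} and $0$ elsewhere, and
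$\gamma=1-1/(10T_0)$. Thus $\VB$ is $\gamma^{T_0}\ge9/10$ times the least probability
of rejection.

(i) Divide the variables into $d$ groups of $d$ consecutive indices. Let
$\theta=(\omega,\beta_1,\ldots,\beta_d)$ be uniform on $\bbf_q^{m+d}$. The context
stores the challenges drawn so far in the current group. Round $j$ of the sum-check
takes two periods. In the first, the control is $P_j$, which the state stores, and the
context chain appends a uniform $r_j$. In the second, the outcome reports $r_j$. If
$j$ ends group $i$, the outcome also reports
\[
\phi_i\coloneqq\beta_i+\sum_{j'\text{ in group }i}a_{j'}(\omega)\,r_{j'},
\]
and the context then forgets the group. Note that $\phi_i$ is a function of the
context and $\theta$. The state keeps $z_j$ and the running sum of the $\phi_i$.

Next the GKR protocol is run for the claim $\Psi(r)=z_k$, one field element per
period. The controls are the prover's messages, the outcomes report the coordinates of
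$\omega$, and the state stores the transcript. In the last period the outcome reports
$\sum_i\beta_i$. The state now determines
$\langle a(\omega),r\rangle=\sum_i\phi_i-\sum_i\beta_i$. It accepts if there has been
no rejection and the output claim is true.

The $\phi_i$ are independent, uniform and independent of $(r,\omega)$. To the decision
maker they are merely private randomness, so policies correspond to provers. Hence
$\VB=0$ if the sum vanishes in $\bbf_q$, and $\VB\ge0.81$ otherwise. The context
transitions do not depend on $\theta$, and \eqref{eq:msz} holds. All sets have
$q^{O(d)}$ elements. Thus $n$ and the time to construct the instance are
$\exp(O(\sqrt k\log k))$. An algorithm as in (i), with its error probability reduced
by repetition, would decide satisfiability in time $2^{o(k)}$.

(ii) Let the context be only a clock. List the $m'\le3k$ occurrences of variables
clause by clause, and let $\theta=(\iota,\beta)$ be uniform on
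$\{1,\ldots,m'\}\times\bbf_q$. In round $j$ of the sum-check the control is $P_j$ and
the outcome is $r_j$. Here $r_j=\beta$ if $j$ is the variable of occurrence $\iota$,
and $r_j$ is uniform otherwise. Then $r$ is uniform and independent of $\iota$.

In the $i$th of the next $m'$ periods, the control names a value for the variable of
occurrence $i$. The outcome is $\beta$ if $i=\iota$ and is blank otherwise. The state
rejects if a nonblank outcome differs from the value just named. Using two further
field elements, it evaluates the product defining $\Psi$ on the named values, and it
rejects at the end unless the result is $z_k$. This instance has polynomial size.

If the sum vanishes, then $\VB=0$. Otherwise fix a deterministic policy. With
probability at least $9/10$, the vector $r$ is such that the sum-check rejects or
$z_k\ne\Psi(r)$. For such $r$, consider the $m'$ values that the policy names as long
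as it has seen only blanks. If one of them is wrong, the state rejects when $\iota$ is
its position. If none is wrong, the state rejects when $\iota=m'$. Hence
$\VB\ge0.81/(3k)>2/n$, because $n\ge10k$.
\end{proof}

\appendix

\section{Proof of \texorpdfstring{\Cref{lem:pinning}}{the pinning lemma}}\label{app:pinning}

\begin{proof}
Everything is conditional on the frame. We first relate means of $e_j$ to laws of
probes. Consider two laws of $W$, with expectations $\bbe_1$ and $\bbe_2$. Let $\rho_1$
and $\rho_2$ be the laws that they induce for the $j$th component of a probe. For
$i=1,2$ and $\vartheta\in\Theta$, the definition of a probe gives
\[
\bbe_i[e_j(W)(\vartheta)]=\lambda\sum_{a\ne0}\frac{\rho_i(\vartheta,a)}{a}
\quad\text{and}\quad
\sum_{a\ne0}\frac{\rho_i(\vartheta,a)}{a^2}\le\frac1\lambda .
\]
Write $\rho_1-\rho_2=(\sqrt{\rho_1}-\sqrt{\rho_2})(\sqrt{\rho_1}+\sqrt{\rho_2})$, apply
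the Cauchy--Schwarz inequality to the sum over $a$, and then sum over $\vartheta$. With
\eqref{eq:pinsker}, this yields
\begin{equation}\label{eq:probe}
\big\|\bbe_1[e_j(W)]-\bbe_2[e_j(W)]\big\|^2\le4\lambda\,\big\|\sqrt{\rho_1}-\sqrt{\rho_2}\big\|^2
\le4\lambda\,\KL(\rho_1\|\rho_2).
\end{equation}

Draw further probes $\Upsilon_{K+1},\Upsilon_{K+2},\ldots$ of $W$, independently of
each other and of $(S,z)$ given $W$. Apply \eqref{eq:probe} to the laws of $W$ given
$(R_j,z)$ and given $R_j$. The expectation in the lemma is then at most
$4\lambda\,I(z;\Upsilon_{K+1}|R_j)$.

Let $R\coloneqq(\tilde\theta,W_{-A_j})$ and
$h(i)\coloneqq H(\Upsilon_{i+1}|R,\Upsilon_1,\ldots,\Upsilon_i)\in[0,B]$. The sequence
$(R,\Upsilon_1,\Upsilon_2,\ldots)$ is independent of $K$, and $h$ is nonincreasing by
exchangeability. Condition on $K=m$, so that $R_j$ amounts to
$(R,\Upsilon_1,\ldots,\Upsilon_m)$. The later probes are identically distributed given
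$(R_j,z)$. Therefore
\[
\Lambda\ge I(z;\Upsilon_{m+1},\ldots,\Upsilon_{m+s}|R_j)
\ge s\,h(m+s)-s\,H(\Upsilon_{m+1}|R_j,z).
\]
It follows that, given $K=m$,
\[
I(z;\Upsilon_{m+1}|R_j)\le h(m)-h(m+s)+\Lambda/s .
\]
The average over $m\in\{0,s,\ldots,(s-1)s\}$ telescopes and is at most
$(B+\Lambda)/s=1/(4L^2)$. This proves the assertion.
\end{proof}

\section{Proof of \texorpdfstring{\Cref{prop:policy}}{the policy guarantee}}\label{app:policy}

The \emph{greedy rule} computes $\widehat Q_i(x,w,\cdot)$ with fresh tapes at every
observation stage and chooses a minimizer. It depends only on the period, the state and
the record. We take $\bbp$ and $\bbq$ to be the laws of \Cref{sec:stability} for this
rule, and we call the rule together with exact lazy refreshes the \emph{ideal policy}.
Under $\bbq$ the record has the predictive law, so by \Cref{prop:mesh} each term of the
last sum in \eqref{eq:advantage} is at most $2\e/T$. By \Cref{lem:tv}, the ideal policy
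has expected cost at most $\widetilde V+3\e$.

The \emph{plain process} uses the greedy rule, draws observations from $\bar g$, and
applies plain refreshes. Let $x^\circ$ and $v$ be the state and the record at the start
of $J$. Consider the conditional $\bbq$-law of the state and the block on $J$, before or
after its refresh, given the history at the start of $J$. By induction on $|J|$ and
\Cref{prop:lazy}, this law depends only on $(x^\circ,v)$ and is the same as in the plain
process. For step $j$ of the refresh of $J$ and the current state $x$, define in the
plain process
\[
h(w)\coloneqq\Pr\big(\text{state}=x\,\big|\,x^\circ,v,S,W^{j-1}=w\big),
\qquad
\bar h\coloneqq\sum_w\mu_j(w|R_j)\,h(w).
\]
By Bayes' rule, $\nu_j(w)=\mu_j(w)h(w)/\bar h$.

\begin{lemma}\label{lem:backward}
Given $(x^\circ,x,v,S,w)$, one can draw exactly from $\mu_j(\cdot|S,w_{-A_j})$, and one
can draw Bernoulli variables with means $h(w)$ and $\bar h$. The expected time for each
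draw is bounded by a function $\tau(v,S,w)$ whose mean under the reference law is
quasi-polynomial.
\end{lemma}

\begin{proof}
Draws from $\mu_j$ are covered by \Cref{lem:rejection}. We define a procedure
$\mathrm{Back}(J,x^\circ,v,w)$ that samples the state at the end of $J$ in the plain
process, given that the block after the refresh of $J$ is $w$. If $J$ is a singleton and
$w=(\xi,\eta')$, it draws $u$ from the greedy rule at $(x^\circ,v)$ and returns
$F(x^\circ,u,\xi)$. Otherwise it draws a summary of $w$ and runs the Gibbs steps in the
order $k,\ldots,1$. It splits the resulting block into its parts $w^{(1)}$ and $w^{(2)}$
on the halves $J_1$ and $J_2$, and returns
\begin{equation}\label{eq:back}
\mathrm{Back}\big(J_2,\ \mathrm{Back}(J_1,x^\circ,v,w^{(1)}),\ vw^{(1)},\ w^{(2)}\big).
\end{equation}

We check correctness by induction. For a singleton, the control and the observation are
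independent. For a longer interval, $(S,W^k)$ has the law of $(S,W)$, and each Gibbs step
is reversible given $S$. So the reversed steps sample $W^0$ given $W^k=w$. Given $W^0$,
the state is independent of the refresh. Finally, by (P), the state at the end of $J_1$
is independent of $w^{(2)}$ given $w^{(1)}$. This justifies \eqref{eq:back}.

To obtain a Bernoulli variable with mean $h(w)$, run the Gibbs steps $j-1,\ldots,1$ from
$w$ with the given $S$, apply \eqref{eq:back}, and test whether the result is $x$. For
$\bar h$, begin with step $j$. A draw uses at most $TL$ Gibbs steps and at most $T$ calls
of the greedy rule. The blocks and summaries in the recursion do not depend on the
states. If $(v,S,w)$ has the reference law, then so does the input of every Gibbs step.
The time bound now follows from \Cref{lem:rejection,prop:mesh}.
\end{proof}

\begin{proof}[Proof of \Cref{prop:policy}]
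Step $j$ of the lazy refresh can be carried out by tossing coins. The first coin keeps
$W^{j-1}$ with probability $\min\{1,\bar h/h(W^{j-1})\}$. If the block is not kept, we
repeatedly draw a candidate $w'\sim\mu_j$ and accept it with probability
$[\bar h-h(w')]_+$.

Work under $\bbq$, and condition on $R_j$ and the history at the start of $J$. The
probability that the state is $x$ and the block is not kept equals
\[
\sum_w\mu_j(w)\,[h(w)-\bar h]_+=\sum_w\mu_j(w)\,[\bar h-h(w)]_+ .
\]
This is also the probability of accepting a candidate when the state is $x$. Summing over
$x$, we see that the expected number of candidates is at most $|\X|$. Likewise, the pair
$(x,w)$ has probability $\mu_j(w)h(w)$, so $\bbe[1/h(W^{j-1})]\le|\X|$.

Let $\zeta'\coloneqq\e/(5TL|\X|)$. For each coin, the implemented policy replaces $h$ and
$\bar h$ by averages of $(\zeta')^{-2}$ fresh draws from \Cref{lem:backward}. These
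averages have mean absolute error at most $\zeta'$. To compare the two policies, run the
ideal one, compute the estimates alongside it, and toss the exact and estimated coins with
the same uniform numbers. An acceptance coin differs with probability at most $2\zeta'$.
For the first coin we use the elementary inequality
\[
\big|\min\{1,a/b\}-\min\{1,a'/b'\}\big|\le\big(|a-a'|+2|b-b'|\big)/b ,
\]
valid for $a,a',b'\ge0$ and $b>0$, where the second minimum is read as $1$ if $b'=0$. It
shows that this coin differs with probability at most $3\zeta'|\X|$. There are at most
$TL$ steps. Hence some coin differs with $\bbq$-probability at most
$5TL|\X|\zeta'=\e$.

Under $\bbq$, the input $(v,S,W^{j-1})$ of each step has the reference law. The candidates
are independent draws from $\mu_j$, and their conditional expected number is at most
$|\X|$. By Wald's identity and \Cref{lem:backward}, the expected total time spent on
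summaries, candidates, estimates and the greedy rule has a quasi-polynomial bound
$\tau_0$. The implemented policy switches to a fixed control if its running time reaches
$\tau_0/\e$.

The event that a coin differs or that this limit is reached has $\bbq$-probability at most
$2\e$. Given the history, the auxiliary variables have the same conditional law under
$\bbp$ and $\bbq$, because the two laws differ only in how the observations are drawn. By
\Cref{lem:tv}, the event has $\bbp$-probability at most $3\e$. Outside it, the implemented
and the ideal policy choose the same controls. Since the total cost lies in $[0,1]$, the
implemented policy has expected cost at most $\widetilde V+6\e$.
\end{proof}

\end{document}
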